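# Optimally distinguishing Gibbs states of unknown local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two $n$-qubit Gibbs states of unknown $k$-local Hamiltonians at inverse temperature $\beta$, for constant $k$ and arbitrary interaction graphs. We ask whether an efficient observer can distinguish them as well as an unbounded one, and obtain three results.

*Learning the Helstrom measurement.* From single copies of the two states, and in time $\mathrm{poly}(n,\beta,1/\varepsilon)$, one can find a circuit that identifies one fresh copy with the optimal success probability, up to an additive $\varepsilon$. The algorithm does not need to learn the Hamiltonians or the states.

*Fully tolerant certification.* The trace distance between the states can be estimated to additive error $\varepsilon$ in the same time. The best previous certification algorithm at this level of generality needed a ratio of order $\beta n^k/\varepsilon$ between its two thresholds.

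*Limits of classical shadows.* Random Pauli measurements with polynomial-time classical post-processing, which suffice for that earlier algorithm, cannot achieve this unless $\mathsf{DQC1}\subseteq\mathsf{BPP}$.

# 1 Introduction

The trace distance determines how well two states can be told apart from one copy [Hel76]. This interpretation ignores computation. Estimating the trace distance is $\mathsf{QSZK}$-hard even when preparation circuits are given [Wat02], and from copies alone it requires exponentially many samples [OW15]. One can therefore ask for which physical states the optimal measurement, known as the Helstrom measurement, is within reach.

Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin [BCE+26, Theorem 17] showed that Gibbs states of local Hamiltonians cannot hide their distance completely. Given copies of two such states $\rho,\sigma$, possibly both unknown, their polynomial-time algorithm decides whether

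$$\|\rho-\sigma\|_{\rm tr}\le\frac{\varepsilon^2}{400\beta n^k}\qquad\text{or}\qquad\|\rho-\sigma\|_{\rm tr}\ge2\varepsilon .$$

It works because distant Gibbs states differ slightly on some local Pauli observable. Measuring that observable on one copy is only guaranteed to give an inverse-polynomial advantage, and the theorem does not separate distance $0.01$ from distance $1.99$. This suggests the following question.

> *How much of the trace distance between two unknown local Gibbs states is accessible in polynomial time?*

We show that all of it is. This holds although learning the Hamiltonians can take $e^{\Omega(\beta)}$ copies [HKT22], and although the states can be intractable to prepare when $\beta=\mathrm{poly}(n)$.

## 1.1 Results and technical overview

Here $k$ is a constant, and $\rho,\sigma$ are the Gibbs states at inverse temperature $\beta$ of $k$-local Hamiltonians with Pauli coefficients in $[-1,1]$.

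### 1.1.1 Learning the Helstrom measurement

Our main result is the following (Theorem 13 gives the formal statement).

**Result 1.** *Let $\rho,\sigma$ be unknown and let $p\in[0,1]$. In time $\mathrm{poly}(n,\beta,1/\varepsilon)$, measuring one copy at a time, an algorithm outputs with high probability a classical description of a quantum circuit with the following property. Given one copy of $\rho$ (with prior probability $p$) or of $\sigma$, the circuit names the state correctly with probability at least*
$$\tfrac12+\tfrac12\|p\rho-(1-p)\sigma\|_{\rm tr}-\varepsilon .$$

Without the term $-\varepsilon$, this is the optimum over all measurements. Write $p\rho=e^{-K_0}$, $(1-p)\sigma=e^{-K_1}$ and $D=e^{-K_0}-e^{-K_1}$. The optimal observable is $\operatorname{sgn}D$. The proof has two parts.

**A test built from two Hamiltonians.** The eigenvalues of $D$ can be exponentially small and spread over many scales, so a polynomial approximation of the sign function does not help. We write $\operatorname{sgn}D$ as an integral of resolvents, one for each scale $t$. At scale $t$, we cap the eigenvalues of both states at a polynomial multiple of $t$. The capped operators are Fermi functions of $K_0$ and $K_1$, and are easy to implement. Capping is a large perturbation in operator norm. However, it essentially affects a subspace of dimension much smaller than $1/t$, and this makes it harmless (Lemma 7).

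**Finding Hamiltonians that are good enough.** We run the same construction with guesses $G_0,G_1$ in place of $K_0,K_1$. Let $f$ be the Fermi function. A resolvent identity shows that the test remains nearly optimal if $f$, applied to the superoperators $A\mapsto G_cA-AG_b+uA$ and $A\mapsto K_cA-AK_b+uA$, gives nearly the same result on one explicit family of operators (Lemma 10). That family depends only on the guesses.

We then construct a vector $F$, measurable on copies of the states, whose inner product with the error in the guessed coefficients bounds this disagreement (Lemma 11). Online gradient descent along $-F$ must therefore pass through a good guess. We do not claim that this guess, or its Gibbs states, are close to the truth.

### 1.1.2 Tolerant certification

Estimating the success probability of the learned circuit gives the trace distance (Corollary 14).

**Result 2.** *For any $0\le\varepsilon_1<\varepsilon_2\le2$, one can decide whether $\|\rho-\sigma\|_{\rm tr}\le\varepsilon_1$ or $\|\rho-\sigma\|_{\rm tr}\ge\varepsilon_2$ from single copies of the two unknown states, in time $\mathrm{poly}(n,\beta,1/(\varepsilon_2-\varepsilon_1))$.*

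### 1.1.3 Limits of classical shadows

The algorithm of [BCE+26] only needs Pauli measurements and classical post-processing, whereas ours runs a quantum circuit on each copy. Classical shadows, by which we mean outcomes of measuring each qubit in an independent uniformly random Pauli basis [HKP20], contain enough information to learn both states [BCE+26, Theorem 16]. Extracting the distance from them is nevertheless classically hard (Theorem 16).

**Result 3.** *Unless $\mathsf{DQC1}\subseteq\mathsf{BPP}$, no classical algorithm estimates $\|\rho-\sigma\|_{\rm tr}$ to error $\varepsilon$ from classical shadows in time $\mathrm{poly}(n,\beta,1/\varepsilon)$. This holds for $k=5$, even if both Hamiltonians are known.*

## 1.2 Related work

**Certifying Gibbs states.** The closest earlier result is the theorem of [BCE+26] quoted above. Result 2 has the same promise and the same access to copies, and it removes the restriction on the thresholds. When their thresholds suffice, their algorithm is much cheaper than ours.

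**Trace distance and optimal measurements.** Algorithms for trace distance estimation are efficient under a promise of low, or approximately low, rank [WZ23, Pat26]. Liu and Wilde [LW26] approximate optimal measurements by Fermi–Dirac measurements. Their running time is exponential in $n$ in general, and polynomial under gap and degeneracy conditions. Gibbs states need not meet these promises. The pretty good measurement attains the optimal error up to a factor of two [BK02], which is too coarse for Result 2.

**Hamiltonian learning.** Efficient algorithms are known at constant temperature for lattices or bounded-degree interactions [BLMT24, CAN25, Ber26], and Yang [Yan26] attains the optimal order $e^{O(\beta)}$ on lattices. We borrow an idea from this line of work. Bergamaschi's stationarity test [Ber26] produces a measurable vector whose inner product with the parameter error is nonnegative, and Yang runs projected gradient descent along it. They use single-site test operators and lattice geometry to recover the coefficients. Our test operators are global and change with the guess, and we never recover the coefficients. Our frequency filter is an operator Fourier transform in the sense of [CKBG23]. The superoperators above are logarithms of relative modular operators, as used in [Pet86].

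**The classical case.** The log-likelihood ratio of two classical Gibbs distributions is a low-degree polynomial, and it can be fitted by logistic regression [Qin98]. Section 4 is a noncommutative counterpart of this method. Its use of monotonicity follows the analysis of GLM-tron [KKKS11].

## 1.3 Discussion and open problems

For local Gibbs states with $\beta=\mathrm{poly}(n)$, computational and statistical distinguishability agree to any inverse-polynomial accuracy, even for an observer who knows neither Hamiltonian. We leave three questions open.

**Better exponents.** Our polynomials have large degree, and we have not optimized them. What is the true cost?

**More than two states.** Can the minimum-error measurement for three unknown Gibbs states be learned efficiently? Our construction starts from the formula $\operatorname{sgn}D$, which has no direct analogue there.

**Intermediate tolerance.** Can classical post-processing of shadows efficiently distinguish distance at most $c$ from distance at least $1$, for some constant $c>0$?

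# 2 Preliminaries

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms, $\operatorname{Re}A=(A+A^\dagger)/2$, and $\mathbf 1[A<x]$ for a spectral projector. The notation $O(\cdot)$ hides absolute constants. The Fermi function $f(x)=1/(1+e^x)$ is decreasing and $\frac14$-Lipschitz, so

$$(x-\nu)\big(f(\nu)-f(x)\big)\ge4\big(f(\nu)-f(x)\big)^2\qquad(x,\nu\in\mathbb R).\tag{1}$$

## 2.1 The discrimination problem

Fix a known list of distinct $n$-qubit Pauli strings $P_1=I,P_2,\dots,P_m$. For $k$-local Hamiltonians one can take $m\le100n^k$ [BCE+26], and locality plays no further role in the algorithm. Let $H,H'$ be unknown linear combinations of $P_2,\dots,P_m$ with coefficients in $[-1,1]$. Put $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ and $\sigma=e^{-\beta H'}/\operatorname{Tr}e^{-\beta H'}$. For a known prior $p$, let

$$\tau_0=p\rho,\qquad\tau_1=(1-p)\sigma,\qquad D=\tau_0-\tau_1 .$$

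A two-outcome measurement is described by an observable $-I\le T\le I$. Its success probability is $\frac12(1+\operatorname{Tr}[TD])$, and the maximum of $\operatorname{Tr}[TD]$ is $\|D\|_{\rm tr}\le1$.

Fix $\varepsilon\in(0,1)$. Until Theorem 13 we assume $p\in[\varepsilon/2,1-\varepsilon/2]$. Define

$$L=m\big(\beta m+n+\ln(2/\varepsilon)\big),\qquad\Theta=[-L/m,L/m]^{2m}.$$

The cube $\Theta$ has Euclidean diameter at most $3L$. Each $\theta\in\Theta$ specifies two Hamiltonians $G_b=\sum_j\theta_{b,j}P_j$, for $b\in\{0,1\}$, with $\|G_b\|_{\rm op}\le L$. Both log-partition functions lie in $[0,\beta m+n]$. Hence the operators $K_b=-\ln\tau_b$ are specified by an unknown point $\theta^*\in\Theta$.

## 2.2 Block-encodings

We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $n,m,\beta,1/\varepsilon$. Call a family of operators $A$, indexed by classical parameters, *efficient* if $\|A\|_{\rm op}\le\mathrm{poly}$ and the following holds. Given the parameters and $\gamma\in(0,1)$, one can compute in time $\mathrm{poly}\cdot\gamma^{-O(1)}$ a circuit $U$ and a number $0<\alpha\le\mathrm{poly}\cdot\gamma^{-O(1)}$ with

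$$\big\|A-\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)\big\|_{\rm op}\le\gamma .$$

**Fact 4** ([GSLW19]). *Pauli strings are efficient. Efficiency is preserved by adjoints, by products of two operators, and by linear combinations with $\mathrm{poly}$ terms and coefficients of size $\mathrm{poly}$. If $A$ is efficient and $\|A^{-1}\|_{\rm op}\le1$, then $A^{-1}$ is efficient. If $A$ is efficient and Hermitian, then $f(A)$ is efficient, and controlled-$e^{itA}$ can be implemented to error $\gamma$ in time $\mathrm{poly}\cdot((1+|t|)/\gamma)^{O(1)}$.*

By Riemann sums, the integral of a $\mathrm{poly}$-Lipschitz efficient family over an interval of length $\mathrm{poly}$ is efficient. The same argument covers series and integrals that can be truncated at $\mathrm{poly}\cdot\gamma^{-O(1)}$ with error $\gamma$. We nest these operations only a constant number of times.

For efficient $A$, the Hadamard test estimates $\operatorname{Tr}[\tau_bA]$ to error $\gamma$, with failure probability $\delta$, in time $\mathrm{poly}\cdot\gamma^{-O(1)}\log(2/\delta)$. It measures one copy at a time.

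## 2.3 Online gradient descent

**Lemma 5** ([Zin03]). *Let $v_1,\dots,v_N$ be any vectors of Euclidean norm at most $V$, let $\theta_1\in\Theta$, and let $h=3L/(V\sqrt N)$. If $\theta_{t+1}$ is the Euclidean projection of $\theta_t-hv_t$ onto $\Theta$, then*
$$\frac1N\sum_{t=1}^Nv_t\cdot(\theta_t-\theta^*)\le\frac{3LV}{\sqrt N}.$$

*Proof.* Sum the inequalities $\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2h\,v_t\cdot(\theta_t-\theta^*)+h^2V^2$. ∎

# 3 A test built from two Hamiltonians

Let $\eta\in(0,1/2]$ be a parameter, and set

$$\Gamma=\eta^{-3},\qquad\Lambda=L+4\ln(1/\eta),\qquad z_0^\pm=\eta\pm i,\qquad z_1^\pm=\eta\mp i .$$

For $\theta\in\Theta$ and $E\in\mathbb R$, define

$$M^\pm(E)=I+\Gamma\sum_{c\in\{0,1\}}z_c^\pm f(G_c-E),\qquad R^\pm(E)=M^\pm(E)^{-1}.$$

The inverses exist because $\operatorname{Re}M^\pm\ge I$, and $R^-=(R^+)^\dagger$. Our test is the observable $T(\theta)$ given by

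$$Q(\theta)=\frac i\pi\int_{\mathbb R}\big(R^+(E)-R^-(E)\big)\,dE,\qquad T(\theta)=\sin\Big(\frac\pi2Q(\theta)\Big).$$

**Lemma 6.** *For all $\theta\in\Theta$, $E\in\mathbb R$ and $b\in\{0,1\}$,*
$$\|R^\pm(E)\|_{\rm op}\le1,\qquad\|R^\pm(E)f(G_b-E)^{1/2}\|_{\rm op}\le\eta,\qquad\int_{|E|>\Lambda}\|R^+(E)-R^-(E)\|_{\rm op}\,dE\le4\eta .$$
*In particular, $Q(\theta)$ is a well-defined Hermitian operator of norm at most $2\Lambda$.*

*Proof.* Write $f_b=f(G_b-E)$ and let $R=R^\pm(E)$. Since $\operatorname{Re}M^\pm\ge I+\eta^{-2}f_b$, every unit vector $v$ satisfies

$$\|Rv\|^2+\eta^{-2}\|f_b^{1/2}Rv\|^2\le\operatorname{Re}\langle Rv,v\rangle\le\|Rv\| .$$

This gives the first bound and, after taking adjoints, the second.

Next, $R^+-R^-=-2i\Gamma R^+(f_0-f_1)R^-$. We have $0\le f_b\le e^{L+E}$ and $0\le I-f_b\le e^{L-E}$, so $\|f_0-f_1\|_{\rm op}\le e^{L-|E|}$. The integral is therefore at most $4\Gamma e^{L-\Lambda}=4\eta$. Finally, $\|Q\|_{\rm op}\le(4\Lambda+4\eta)/\pi\le2\Lambda$. ∎

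At the true parameter, $Q$ acts on $D$ like $\operatorname{sgn}D$.

**Lemma 7.** $\big\|Q(\theta^*)D-|D|\big\|_{\rm tr}=O(\Lambda\eta)$.

*Proof.* Fix $E$, and put $t=\eta^3e^{-E}$ and $a_b=\tau_b/t$. Then $\operatorname{Tr}[a_0+a_1]=1/t$. At $\theta^*$ we have $f_b=a_b/(a_b+\Gamma)$, and hence $\Gamma f_b=a_b-f_ba_b\le a_b$. Let $M_0=I+iD/t$, $R_0=M_0^{-1}$ and $R=R^+(E)$. Then

$$M^+(E)=M_0+N_0+N_1,\qquad N_b=\eta\Gamma f_b-i(-1)^bf_ba_b .\tag{2}$$

Each $N_b$ is a function of $a_b$ with nonnegative real part. Write $N_0+N_1=N'+N''$, where

$$N'=\sum_bN_b\mathbf 1[a_b\le1/\eta],\qquad N''=\sum_bN_b\mathbf 1[a_b>1/\eta].$$

On the subspace where $a_b\le1/\eta$ we have $f_b\le\eta^2$, so $|N_b|\le2\eta a_b$ there. Also, $a_b$ has at most $\eta\operatorname{Tr}a_b$ eigenvalues above $1/\eta$. Thus

$$\|N'\|_{\rm tr}\le2\eta/t,\qquad\operatorname{rank}N''\le\eta/t .$$

Let $R_1=(M_0+N')^{-1}$. Both $R_0$ and $R_1$ are contractions, because their inverses have real part at least $I$. Therefore $R_1-R_0=-R_1N'R_0$ has trace norm at most $2\eta/t$. The operator $R-R_1=-RN''R_1$ has rank at most $\eta/t$ and operator norm at most $2$. Together,

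$$t\|R-R_0\|_{\rm tr}\le4\eta .$$

Subtracting $R_0M_0=I$ from $RM^+=I$ and using (2) gives

$$i(R-R_0)D=-t(R-R_0)-\eta R\,t\Gamma(f_0+f_1)+iR(f_0\tau_0-f_1\tau_1).$$

The second term has trace norm at most $\eta$, since $0\le t\Gamma f_b\le\tau_b$. So does the third, since $\|Rf_b\|_{\rm op}\le\eta$ by Lemma 6. Exchanging the roles of $0$ and $1$ treats $R^-$ in the same way, and we obtain

$$\|(R^+(E)-R_0)D\|_{\rm tr}\le6\eta,\qquad\|(R^-(E)-R_0^\dagger)D\|_{\rm tr}\le6\eta .\tag{3}$$

The operator

$$\frac i\pi(R_0-R_0^\dagger)D=\frac2\pi\,\frac{tD^2}{t^2+D^2}$$

is positive semidefinite, and its integral over $E\in\mathbb R$ is $|D|$. Its trace is at most $\min\{2^nt,1/t\}$. The range $|E|>\Lambda$ therefore contributes at most $(2^n\eta^3+\eta^{-3})e^{-\Lambda}\le2\eta$ in trace norm. The claim follows by integrating (3) over $|E|\le\Lambda$ and using the tail bound of Lemma 6. ∎

The operator $Q$ need not be a contraction. Taking the sine repairs this at little cost.

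**Lemma 8.** *For every $\theta\in\Theta$,*
$$\|D\|_{\rm tr}-\operatorname{Tr}[T(\theta)D]\le O(\Lambda)\,\big\|Q(\theta)D-|D|\big\|_{\rm tr}.$$

*Proof.* Diagonalize $D=\sum_ix_i|v_i\rangle\langle v_i|$. Choose signs $s_i=\pm1$ with $s_ix_i=|x_i|$, and let $S=\sum_is_i|v_i\rangle\langle v_i|$. For real $y$ and $s=\pm1$,

$$1-s\sin(\pi y/2)=1-\cos\big(\pi(y-s)/2\big)\le\tfrac{\pi^2}8(y-s)^2 .$$

Hence the left-hand side of the claim equals

$$\sum_i|x_i|\langle v_i|I-s_iT|v_i\rangle\le\frac{\pi^2}8\sum_i|x_i|\,\|(Q-S)v_i\|^2=\frac{\pi^2}8\operatorname{Tr}[(Q-S)^2DS].$$

The last trace is at most $\|Q-S\|_{\rm op}\|(Q-S)D\|_{\rm tr}$, and $\|Q-S\|_{\rm op}\le2\Lambda+1$. ∎

# 4 Learning the test from copies

## 4.1 A sufficient condition on the guess

Consider indices $\lambda=(b,c,s,u)\in\{0,1\}^2\times\{+,-\}\times[0,2\Lambda]$, and let $\mathbb E_\lambda$ denote the uniform average. Define the superoperators

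$$\mathcal G_\lambda(A)=G_cA-AG_b+uA,\qquad\mathcal K_\lambda(A)=K_cA-AK_b+uA .$$

They are self-adjoint for the Hilbert–Schmidt inner product, which defines their functional calculus. We use two further inner products:

$$\langle C,A\rangle_b=\operatorname{Tr}[\tau_bC^\dagger A],\qquad\langle C,A\rangle_\lambda=\operatorname{Tr}[\tau_bC^\dagger A]+e^{-u}\operatorname{Tr}[\tau_cAC^\dagger].$$

Since $u\ge0$, their norms satisfy $\|A\|_b\le\|A\|_\lambda\le\sqrt2\|A\|_{\rm op}$. The second inner product is chosen so that matrix elements of the unknown map $f(\mathcal K_\lambda)$ become expectation values.

**Lemma 9.** *The map $\mathcal K_\lambda$ is self-adjoint for both $\langle\cdot,\cdot\rangle_b$ and $\langle\cdot,\cdot\rangle_\lambda$. Moreover,*
$$\langle C,f(\mathcal K_\lambda)A\rangle_\lambda=e^{-u}\operatorname{Tr}[\tau_cAC^\dagger].$$

*Proof.* Diagonalize $\tau_c=\sum_iq_i|i\rangle\langle i|$ and $\tau_b=\sum_jp_j|j'\rangle\langle j'|$. The operators $|i\rangle\langle j'|$ form an orthogonal basis for both inner products, with squared norms $p_j$ and $p_j+e^{-u}q_i$ respectively. They are eigenvectors of $\mathcal K_\lambda$ with real eigenvalues $u+\ln(p_j/q_i)$. At such an eigenvalue, $f$ equals $e^{-u}q_i/(p_j+e^{-u}q_i)$. ∎

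Let $G_b=\sum_gg\,\Pi_{b,g}$ be the spectral decomposition. For $u\in\mathbb R$, define

$$W^s_{b,u}=\sum_gR^s(g-u)\,\Pi_{b,g}.$$

We also write $W_\lambda=W^s_{b,u}$. This operator depends on the guess $\theta$ but not on the unknown states.

To bound its norm, choose a piecewise polynomial $C^2$ function $\chi$ that equals $1$ on $[-L,L]$, is supported in $(-2L,2L)$, and satisfies $|\chi|,|\chi'|,|\chi''|=O(1)$. Differentiating the inverse shows that the $j$-th derivative of $R^s$ has norm $O(\Gamma^j)$ for $j\le3$. Expand $x\mapsto\chi(x)R^s(x-u)$ in a Fourier series on $[-2L,2L]$, with operator coefficients $C_l(u)$. Integrating by parts twice gives

$$W^s_{b,u}=\sum_{l\in\mathbb Z}C_l(u)\,e^{i\pi lG_b/(2L)},\qquad\|C_l(u)\|_{\rm op}+\|C_l'(u)\|_{\rm op}=O\Big(\frac{L^2\Gamma^3}{1+l^2}\Big).\tag{4}$$

We can therefore fix $w=O(L^2\Gamma^3)$, with $w\ge1$, such that $\|W_\lambda\|_{\rm op}\le w$ for all $\theta$ and $\lambda$. The *residual* of the guess is

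$$r_\lambda(\theta)=\big\|\big(f(\mathcal K_\lambda)-f(\mathcal G_\lambda)\big)W_\lambda\big\|_\lambda .$$

**Lemma 10.** *For every $\theta\in\Theta$,*
$$\|(Q(\theta)-Q(\theta^*))D\|_{\rm tr}=O\big(\Lambda\eta+\Lambda\Gamma\,\mathbb E_\lambda r_\lambda(\theta)\big).$$

*Proof.* Fix $b$. Multiply $Q$ on the right by $\sum_g\Pi_{b,g}=I$ and substitute $E=g-u$. This gives $Q=\frac i\pi\int_{\mathbb R}(W^+_{b,u}-W^-_{b,u})\,du$.

The range $u<0$ contributes

$$\frac i\pi\int_{\mathbb R}\big(R^+(E)-R^-(E)\big)\mathbf 1[G_b<E]\,dE .$$

On the range of this projector we have $f(G_b-E)\ge1/2$. Lemma 6 thus gives $\|R^\pm(E)\mathbf 1[G_b<E]\|_{\rm op}\le\sqrt2\eta$. Together with the tail bound, this shows that the contribution has norm $O(\Lambda\eta)$.

The range $u>2\Lambda$ contributes the same integral with the projector $\mathbf 1[G_b>E+2\Lambda]$. This projector vanishes unless $E<-\Lambda$, so the contribution has norm $O(\eta)$. Therefore

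$$\Big\|Q(\theta)-\frac i\pi\int_0^{2\Lambda}(W^+_{b,u}-W^-_{b,u})\,du\Big\|_{\rm op}=O(\Lambda\eta).\tag{5}$$

This holds for every point of $\Theta$, including $\theta^*$.

Now also fix $s$ and $u\in[0,2\Lambda]$. Let $W$ and $W^*$ be the operator $W^s_{b,u}$ at $\theta$ and at $\theta^*$ respectively. With $\lambda_c=(b,c,s,u)$, put

$$\mathcal M=\mathrm{id}+\Gamma\sum_cz_c^sf(\mathcal G_{\lambda_c}),\qquad\mathcal M_*=\mathrm{id}+\Gamma\sum_cz_c^sf(\mathcal K_{\lambda_c}).$$

For every $A$ we have $f(\mathcal G_{\lambda_c})(A\Pi_{b,g})=f(G_c-g+u)A\Pi_{b,g}$. Hence

$$\mathcal M(W)=\sum_gM^s(g-u)R^s(g-u)\Pi_{b,g}=I,$$

and likewise $\mathcal M_*(W^*)=I$. It follows that $\mathcal M_*(W-W^*)=(\mathcal M_*-\mathcal M)(W)$.

By Lemma 9, both maps $f(\mathcal K_{\lambda_c})$ are positive semidefinite for $\langle\cdot,\cdot\rangle_b$. Since $\operatorname{Re}z_c^s>0$, we get $\operatorname{Re}\langle A,\mathcal M_*A\rangle_b\ge\|A\|_b^2$, and so $\|A\|_b\le\|\mathcal M_*A\|_b$. Taking $A=W-W^*$ yields

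$$\|W-W^*\|_b\le2\Gamma\,(r_{\lambda_0}+r_{\lambda_1}).$$

Integrating over $u$ and using (5), we find that $\|Q(\theta)-Q(\theta^*)\|_b=O(\Lambda\eta+\Lambda\Gamma\,\mathbb E_\lambda r_\lambda)$. Finally, Cauchy–Schwarz gives $\|A\tau_b\|_{\rm tr}\le\|A\|_b$, and we sum over $b$. ∎

## 4.2 A measurable descent direction

The maps $\mathcal G_\lambda$ and $\mathcal K_\lambda$ need not commute, and $\mathcal G_\lambda$ need not be self-adjoint for $\langle\cdot,\cdot\rangle_\lambda$. So we cannot substitute them both into (1). We first split $W_\lambda$ into pieces on which $\mathcal G_\lambda$ is nearly a scalar.

Let $\varphi$ be the probability density proportional to $(1-x^2)^4$ on $[-1,1]$ and zero elsewhere. We use the Fourier convention $\varphi(x)=\int\hat\varphi(t)e^{itx}dt$, so that $|\hat\varphi(t)|=O((1+|t|)^{-4})$. For a width $\kappa\in(0,1]$ and $\nu\in\mathbb R$, define

$$A_{\lambda,\nu}=\frac1\kappa\varphi\Big(\frac{\mathcal G_\lambda-\nu}\kappa\Big)W_\lambda=\int_{\mathbb R}\hat\varphi(\kappa t)\,e^{it(u-\nu)}e^{itG_c}W_\lambda e^{-itG_b}\,dt .\tag{6}$$

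The spectrum of $\mathcal G_\lambda$ lies in $[-2L,2L+2\Lambda]$, so $A_{\lambda,\nu}=0$ for $|\nu|>5\Lambda$.

Let $\partial_{a,j}$ be the derivative of $\mathcal G_\lambda$ with respect to $\theta_{a,j}$, that is, the map $A\mapsto\delta_{ac}P_jA-\delta_{ab}AP_j$. Define $F(\theta)\in\mathbb R^{2m}$ by

$$F_{a,j}(\theta)=\mathbb E_\lambda\int_{-5\Lambda}^{5\Lambda}\operatorname{Re}\Big(e^{-u}(1-f(\nu))\operatorname{Tr}[\tau_cAC^\dagger]-f(\nu)\operatorname{Tr}[\tau_bC^\dagger A]\Big)\,d\nu,\tag{7}$$

where $A=A_{\lambda,\nu}$ and $C=\partial_{a,j}(A_{\lambda,\nu})$. The unknown states enter (7) only through expectation values of known operators.

**Lemma 11.** *For every $\theta\in\Theta$,*
$$\mathbb E_\lambda r_\lambda(\theta)^2\le7\Lambda\,F(\theta)\cdot(\theta-\theta^*)+O(\Lambda w^2\kappa).$$

*Proof.* Fix $\lambda$ and omit it from the notation. Inner products and unmarked norms are those of $\langle\cdot,\cdot\rangle_\lambda$. Put

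$$Z_\nu=\big(f(\nu)-f(\mathcal K)\big)A_\nu,\qquad B_\nu=(\mathcal G-\nu)A_\nu .$$

*Step 1: $B_\nu$ is small.* With $\psi(x)=x\varphi(x)$, we have

$$B_\nu=\int\kappa\hat\psi(\kappa t)e^{-it\nu}\,e^{it\mathcal G}W\,dt .$$

The map $e^{it\mathcal G}$ preserves the operator norm, so $\|e^{it\mathcal G}W\|^2\le2w^2$. Plancherel's theorem for functions with values in a Hilbert space gives

$$\int\|B_\nu\|^2d\nu=2\pi\int\kappa^2|\hat\psi(\kappa t)|^2\,\|e^{it\mathcal G}W\|^2dt=O(w^2\kappa).\tag{8}$$

*Step 2: $F$ controls $Z_\nu$.* Since $\mathcal K$ is self-adjoint, (1) gives $\langle(\mathcal K-\nu)A_\nu,Z_\nu\rangle\ge4\|Z_\nu\|^2$. Using $(\mathcal K-\mathcal G)A_\nu=(\mathcal K-\nu)A_\nu-B_\nu$, we obtain

$$\operatorname{Re}\langle(\mathcal K-\mathcal G)A_\nu,Z_\nu\rangle\ge4\|Z_\nu\|^2-\|B_\nu\|\|Z_\nu\|\ge3\|Z_\nu\|^2-\tfrac14\|B_\nu\|^2 .$$

By Lemma 9, the integrand of (7) equals $-\operatorname{Re}\langle\partial_{a,j}(A_\nu),Z_\nu\rangle$. Moreover, $\sum_{a,j}(\theta-\theta^*)_{a,j}\partial_{a,j}=\mathcal G-\mathcal K$. Integrating over $\nu$, averaging over $\lambda$ and using (8) therefore gives

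$$F(\theta)\cdot(\theta-\theta^*)\ge3\,\mathbb E_\lambda\int\|Z_\nu\|^2d\nu-O(w^2\kappa).\tag{9}$$

*Step 3: $Z_\nu$ controls the residual.* Since $\varphi$ integrates to one,

$$\int Z_\nu\,d\nu=\int\varphi(x)f(\mathcal G-\kappa x)W\,dx-f(\mathcal K)W .$$

The function $f'$ has an integrable Fourier transform. Writing $f'(\mathcal G-y)$ as an integral of the maps $e^{it\mathcal G}$ shows that $\|f'(\mathcal G-y)W\|_{\rm op}=O(w)$ for all real $y$. Thus the first term on the right differs from $f(\mathcal G)W$ by $O(w\kappa)$ in operator norm. Cauchy–Schwarz on $[-5\Lambda,5\Lambda]$ now gives

$$r_\lambda^2\le20\Lambda\int\|Z_\nu\|^2d\nu+O(w^2\kappa^2).$$

Average over $\lambda$, bound $20\Lambda$ by $7\Lambda\cdot3$, and apply (9). ∎

## 4.3 The algorithm

Choose

$$\eta=\frac{c_0\varepsilon}{L^2},\qquad\kappa=\frac{\eta^8}{\Lambda w^2},$$

where $c_0\in(0,1/2]$ is a small absolute constant. Since $L\ge\max\{1,\ln(2/\varepsilon)\}$, we have $\Lambda=O(L\ln(1/c_0))$. All of $\Gamma,\Lambda,w,1/\kappa$ are $\mathrm{poly}$.

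**Lemma 12.** *For $\theta\in\Theta$, the measurement $T(\theta)$ can be implemented to error $\gamma$ in time $\mathrm{poly}\cdot\gamma^{-O(1)}$. Each coordinate of $F(\theta)$ has the form $\operatorname{Re}(\operatorname{Tr}[\tau_0O_0]+\operatorname{Tr}[\tau_1O_1])$ with $O_0,O_1$ efficient. In particular, there is a known $V=\mathrm{poly}$ such that $\|F(\theta)\|\le V-1$ on $\Theta$.*

*Proof.* By Fact 4 and Lemma 6, the operators $G_b$, $f(G_b-E)$, $M^\pm(E)$ and $R^\pm(E)$ are efficient, at a cost polynomial in $|E|$. The last is $O(\Gamma)$-Lipschitz in $E$. The integral defining $Q$ can be truncated at $|E|=\Lambda+O(\ln(2/\gamma))$ with error $\gamma$, so $Q$ is efficient. The Hadamard test for the imaginary part of $e^{i\pi Q/2}$ performs the measurement $T(\theta)$.

The coefficients $C_l(u)$ in (4) are integrals of efficient families, and truncating the series at $|l|=\mathrm{poly}/\gamma$ incurs error $\gamma$. Hence $W_\lambda$ is efficient, and by (4) it is $\mathrm{poly}$-Lipschitz in $u$. By (6) and the decay of $\hat\varphi$, the operator $A_{\lambda,\nu}$ is efficient, has norm $O(w/\kappa)$, and is $\mathrm{poly}$-Lipschitz in $u$ and $\nu$. The operators $O_0,O_1$ in (7) arise from it by products, finite sums and two bounded integrals. ∎

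**Algorithm 1.** Let $N=\lceil(6LV/\kappa)^2\rceil$ and $\theta_1=0$.

1. For $t=1,\dots,N$, use fresh copies to compute a vector $v_t$ with $\|v_t-F(\theta_t)\|\le\kappa/(6L)$. Define $\theta_{t+1}$ as in Lemma 5.
2. For each $t\le N$, compile a measurement circuit whose observable $T_t$ satisfies $\|T_t-T(\theta_t)\|_{\rm op}\le\varepsilon/8$.
3. Run each circuit on fresh copies to estimate $\operatorname{Tr}[T_tD]$ within $\varepsilon/8$.
4. Output the circuit with the largest estimate, together with that estimate.

**Theorem 13** (Learning the Helstrom measurement). *Let $\rho,\sigma$ be as in Section 2.1, let $p\in[0,1]$, and let $\varepsilon,\delta\in(0,1)$. There is a quantum algorithm that measures one copy of $\rho$ or $\sigma$ at a time and runs in time $\mathrm{poly}(n,m,\beta,1/\varepsilon)\log(2/\delta)$. It outputs a number $\hat d$ and a measurement circuit of size $\mathrm{poly}(n,m,\beta,1/\varepsilon)$, with observable $T$. With probability at least $1-\delta$,*
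$$\operatorname{Tr}[TD]\ge\|D\|_{\rm tr}-\varepsilon\qquad\text{and}\qquad\big|\hat d-\|D\|_{\rm tr}\big|\le\varepsilon ,$$
*where $D=p\rho-(1-p)\sigma$.*

*Proof.* If $\min\{p,1-p\}<\varepsilon/2$, always guess the likelier state and output $\hat d=1$. Otherwise, run Algorithm 1. By Lemma 12 and a union bound, all its estimates reach the required accuracy in the stated time, with probability at least $1-\delta$. Condition on this event.

We have $\|v_t\|\le V$ and $\|\theta_t-\theta^*\|\le3L$. Lemma 5 gives

$$\frac1N\sum_{t=1}^NF(\theta_t)\cdot(\theta_t-\theta^*)\le\frac{3LV}{\sqrt N}+3L\cdot\frac\kappa{6L}\le\kappa .$$

Fix an iterate $\theta_t$ whose summand is at most $\kappa$. By Lemma 11,

$$\mathbb E_\lambda r_\lambda(\theta_t)^2=O(\Lambda w^2\kappa)=O(\eta^8),$$

and so $\Gamma\,\mathbb E_\lambda r_\lambda(\theta_t)=O(\eta)$. Lemmas 7 and 10 now give $\|Q(\theta_t)D-|D|\|_{\rm tr}=O(\Lambda\eta)$. By Lemma 8,

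$$\|D\|_{\rm tr}-\operatorname{Tr}[T(\theta_t)D]=O(\Lambda^2\eta)=O\big(c_0\ln^2(1/c_0)\,\varepsilon\big).$$

This is at most $\varepsilon/4$ when $c_0$ is small enough.

The largest estimate therefore satisfies $\hat d\ge\|D\|_{\rm tr}-\varepsilon/2$. The selected observable satisfies $\hat d-\varepsilon/8\le\operatorname{Tr}[TD]\le\|D\|_{\rm tr}$. Both claims follow. ∎

**Corollary 14** (Fully tolerant certification). *Let $0\le\varepsilon_1<\varepsilon_2\le2$. From single copies of $\rho$ and $\sigma$, one can decide with probability at least $1-\delta$ whether $\|\rho-\sigma\|_{\rm tr}\le\varepsilon_1$ or $\|\rho-\sigma\|_{\rm tr}\ge\varepsilon_2$, in time $\mathrm{poly}(n,m,\beta,1/(\varepsilon_2-\varepsilon_1))\log(2/\delta)$.*

*Proof.* Apply Theorem 13 with $p=1/2$ and $\varepsilon=(\varepsilon_2-\varepsilon_1)/5$. Compare $2\hat d$ with $(\varepsilon_1+\varepsilon_2)/2$. ∎

# 5 Limits of classical shadows

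Given a circuit $C$ of two-qubit gates on $q$ qubits, estimating $2^{-q}\operatorname{Tr}C$ to inverse-polynomial additive error is complete for $\mathsf{DQC1}$, the class of promise problems solvable with one clean qubit [KL98, SJ08]. We reduce from this problem.

For a sequence $U=(U_1,\dots,U_\ell)$ of two-qubit gates, use an $\ell$-qubit clock with states $|t\rangle=|1^t0^{\ell-t}\rangle$. Define the isometry and the state

$$V_U=\frac1{\sqrt{\ell+1}}\sum_{t=0}^\ell|t\rangle\otimes U_t\cdots U_1,\qquad\omega_U=2^{-q}V_UV_U^\dagger .$$

Let $n=\ell+q$. The sum of Kitaev's clock and propagation terms is a positive semidefinite $5$-local Hamiltonian with $O(\ell)$ terms of norm $O(1)$. Its kernel is the range of $V_U$, and its smallest nonzero eigenvalue is $\Omega(\ell^{-2})$ [KSV02, Section 14.4].

Divide this Hamiltonian by a suitable constant multiple of $\ell$ and remove its identity component. The result $H_U$ has Pauli coefficients in $[-1,1]$ and gap $\Omega(\ell^{-3})$. At $\beta=n^5$, its Gibbs state is within $2^{n+1}e^{-\Omega(n^2)}$ of $\omega_U$ in trace norm.

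**Lemma 15.** *Given $U$, a classical algorithm samples a classical shadow of $\omega_U$, with total variation error $\gamma$, in time $\mathrm{poly}(n,1/\gamma)$.*

*Proof.* Choose the measurement bases first. Clock qubit $j$ records whether $t\ge j$. The clock qubits measured in the $Z$ basis thus partition $\{0,\dots,\ell\}$ into intervals, and their outcomes select the interval $\{a,\dots,b\}$ with probability $(b-a+1)/(\ell+1)$. The gates $U_1,\dots,U_a$ cancel on the maximally mixed input, so the conditional state is

$$\frac1{2^q(b-a+1)}\sum_{t,t'=a}^b|t\rangle\langle t'|\otimes(U_t\cdots U_{a+1})(U_{t'}\cdots U_{a+1})^\dagger .$$

This is the tensor product of an explicit state on at most $3(b-a)$ qubits with computational basis states and maximally mixed qubits. The remaining outcomes can therefore be sampled, to error $\gamma/2$, in time $2^{O(b-a)}\mathrm{poly}(n,\log(1/\gamma))$.

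The clock qubits $a+1,\dots,b$ were all assigned a basis other than $Z$. A run of $j$ such qubits occurs with probability at most $\ell(2/3)^j$. Hence $b-a=O(\log(2n/\gamma))$, except with probability $\gamma/2$. ∎

**Theorem 16** (Hardness of classical post-processing). *Suppose that a randomized classical algorithm receives $\beta$, $\varepsilon$, two $5$-local $n$-qubit Hamiltonians with coefficients in $[-1,1]$, and classical shadows of their Gibbs states $\rho,\sigma$. Suppose that it estimates $\|\rho-\sigma\|_{\rm tr}$ within $\varepsilon$, with probability $2/3$, in time $\mathrm{poly}(n,\beta,1/\varepsilon)$. Then $2^{-q}\operatorname{Tr}C$ can be estimated within $O(\varepsilon)$ in randomized classical time $\mathrm{poly}(q,|C|,1/\varepsilon)$. In particular, $\mathsf{DQC1}\subseteq\mathsf{BPP}$.*

*Proof.* Fix an angle $\vartheta$ and let $r=\lceil|C|/\varepsilon^2\rceil$. Let $U$ consist of $r$ identity gates, then the gates of $C$ with the phase $e^{i\vartheta}$ absorbed into the first, and then $r$ more identity gates. Let $U'$ consist of identity gates only and have the same length. Then

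$$\Big\|V_{U'}^\dagger V_U-\frac{I+e^{i\vartheta}C}2\Big\|_{\rm op}=O(\varepsilon^2).$$

The singular values $s_j$ of $V_{U'}^\dagger V_U$ are the cosines of the principal angles between the two ranges. Thus $\|\omega_U-\omega_{U'}\|_{\rm tr}=2^{1-q}\sum_j(1-s_j^2)^{1/2}$. If $C$ has eigenvalues $e^{i\alpha_j}$, then $(I+e^{i\vartheta}C)/2$ has singular values $|\cos((\vartheta+\alpha_j)/2)|$. Ordered singular values are $1$-Lipschitz in the operator norm, so

$$\|\omega_U-\omega_{U'}\|_{\rm tr}=d(\vartheta)+O(\varepsilon),\qquad d(\vartheta)=2^{1-q}\sum_j\Big|\sin\frac{\vartheta+\alpha_j}2\Big| .$$

Run the assumed algorithm on $H_U,H_{U'}$ at $\beta=n^5$. Since $n\ge1/\varepsilon$, it reads $\mathrm{poly}(n)$ shadows. The Gibbs states are exponentially close to $\omega_U$ and $\omega_{U'}$. Lemma 15 therefore lets us simulate all these shadows classically, with total variation error $o(1)$. Taking medians of repeated runs, we estimate $d(\vartheta)$ within $O(\varepsilon)$ with high probability.

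The coefficient of $e^{ix}$ in the Fourier series of $|\sin(x/2)|$ is $-2/(3\pi)$. Hence

$$\frac1{2\pi}\int_0^{2\pi}d(\vartheta)e^{-i\vartheta}\,d\vartheta=-\frac4{3\pi}\cdot\frac{\operatorname{Tr}C}{2^q}.$$

The function $d$ is bounded by $2$ and is $1$-Lipschitz. Estimates at $O(1/\varepsilon)$ equally spaced angles thus determine the integral within $O(\varepsilon)$. ∎
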